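\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The critical grid size for approximating expected maxima of Gaussian
quasihelices with small exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-mean Gaussian processes on $[0,1]$ such that
$|t-s|^H\le\|X_t-X_s\|_2\le\kappa|t-s|^H$, where $\kappa$ is fixed and $H\to0$.
Borovkov, Mishura, Novikov and Zhitlukhin proved that the difference between
$\E\max_{0\le t\le1}X_t$ and $\E\max_{0\le i\le n}X_{i/n}$ cannot stay bounded
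unless $n$ is at least exponential in $1/H$. We show that, for every $\kappa>1$,
exponential grids do suffice for suitably chosen processes, and that the least
possible value of $H\ln n$ is asymptotically of the order $1/(\kappa^2-1)$, up to
absolute constants. For $\kappa>2$ we find its exact limit $2/\kappa^2$. Below this
limit the error is of the order $H^{-1/2}$ for all processes in the class, and
above it the error can be exponentially small.
\end{abstract}

\section{Introduction}

This paper is concerned with the number of points at which a continuous zero-mean
Gaussian process $X=(X_t)_{0\le t\le1}$ has to be sampled for the error
\[
\Delta_n(X):=\E\max_{0\le t\le1}X_t-\E\max_{0\le i\le n}X_{i/n}
\]
to be moderate. The processes in question are quasihelices in the sense
of~\cite{Kahane}: for some $H\in(0,1)$ and $0<C_1\le C_2$,
\begin{equation}\label{qh}
C_1|t-s|^H\le\|X_t-X_s\|_2\le C_2|t-s|^H,\qquad t,s\in[0,1].
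\end{equation}
Only the ratio $\kappa=C_2/C_1$ will matter, and we denote by $\X(H,\kappa)$ the
class of processes satisfying~\eqref{qh} with $C_1=1$, $C_2=\kappa$. If $\kappa=1$,
then $X-X_0$ is the fractional Brownian motion (fBm) $B^H$.

Borovkov, Mishura, Novikov and Zhitlukhin~\cite{BMNZ} showed that the expected
maximum of $X\in\X(H,\kappa)$ is of the order $H^{-1/2}$, and that it is hard to
approximate when $H$ is small. Their Theorem~3 (we use the numbering of the arXiv
version) states that, for fixed $\kappa$ and any family $X^H\in\X(H,\kappa)$,
\begin{equation}\label{old}
\limsup_{H\to0}\Delta_{n(H)}(X^H)<\infty
\quad\Longrightarrow\quad
\liminf_{H\to0}\,n(H)^H>1.
\end{equation}
Their upper bound $\Delta_n(X)=O(n^{-H}\sqrt{\ln n})$, on the other hand,
guarantees a bounded error only when $n^H$ is at least of the order
$\sqrt{H^{-1}\ln(1/H)}$. So one may ask whether the conclusion of~\eqref{old} can
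be strengthened to $n(H)^H\to\infty$ and, if it cannot, what constant should stand
there in place of~$1$.

To state the answer, let $n_*(H,\kappa)$ be the least $n$ such that
$\Delta_n(X)\le1$ for at least one $X\in\X(H,\kappa)$. We prove that, with an
absolute constant $c>0$,
\begin{equation}\label{res1}
\frac{c}{\kappa^2-1}\le\liminf_{H\to0}H\ln n_*(H,\kappa)
\le\limsup_{H\to0}H\ln n_*(H,\kappa)\le\frac{900}{\kappa^2-1},\qquad\kappa>1,
\end{equation}
and that
\begin{equation}\label{res2}
\lim_{H\to0}H\ln n_*(H,\kappa)=\frac2{\kappa^2},\qquad\kappa>2.
\end{equation}
For $\kappa=1$ the limit is infinite. Thus the conclusion of~\eqref{old} can be
replaced with $n(H)^H\to\infty$ for the fBm, but for no $\kappa>1$. When
$C_2>2C_1$, its optimal form is $\liminf n(H)^H\ge\exp(2C_1^2/C_2^2)$. The
tolerance~$1$ in the definition of $n_*$ is immaterial: our lower bounds give
errors of the order $H^{-1/2}$, whereas in our examples the errors are
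exponentially small in $1/H$. For $1<\kappa\le2$ we determine only the order of
the threshold, and do not prove that a limit exists.

The factor $1/(\kappa^2-1)$ has the following informal explanation. Selecting the
largest of $n$ values can drive a standard normal variable $Z$ attached to the
selected point up to the level $\sqrt{\ln n}$. Condition~\eqref{qh} leaves room for
subtracting from $X_t$ a term of the order $\sqrt{\kappa^2-1}\,d^HZ$, where $d$ is
the distance from $t$ to the grid. This term competes with the gain $d^HH^{-1/2}$
from optimizing between the grid points, and prevails once $(\kappa^2-1)H\ln n$ is
large. Most of the work goes into showing that no other mechanism is essentially
more efficient.

The closest earlier lower bound, apart from~\eqref{old}, is the one
in~\cite[Theorem~1]{BMNZ2}; see also~\cite{Makogin}. It is stated for the fBm and
is obtained by subtracting the bound $\sqrt{\ln n}$ for the discrete maximum from a
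lower bound for the continuous one. Combined with Bisewski's
estimate~\cite[Corollary~3]{Bis}, that argument yields
$\liminf H\ln n_*\ge4/(\pi\kappa^2)$. The lower bound in~\eqref{res2} is the same
argument with the exact constant. The lower bound in~\eqref{res1} requires a
different approach when $\kappa$ is close to~$1$: the two maxima can then no longer
be estimated separately, and one has to study the process near the maximum point.
For the limiting distribution of the discrete maximum of the fBm with small $H$,
see~\cite{BZ}. We know of no earlier examples in which exponential grids suffice.

Section~\ref{s:aux} contains asymptotic bounds for expected maxima. In
Section~\ref{s:lower} we prove the lower bounds in~\eqref{res1} and~\eqref{res2},
and in Section~\ref{s:ex} we construct the examples giving the upper ones. The
general Gaussian inequalities that we use are stated in the Appendix. Throughout,
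$N:=1/H$, $H\le1/2$, and asymptotic notation refers to $H\to0$.

\section{Bounds for expected maxima when $H$ is small}\label{s:aux}

The first two lemmas of this section are based on comparison with Derrida's
generalized random energy model~\cite{Derrida,BK}, and Lemma~\ref{l:tree} is an
elementary analogue of Guerra's bound~\cite{Guerra}. They serve only as tools, and
we claim no novelty for them. An expected supremum is understood as the supremum of
the expected maxima over finite subsets.

\begin{lemma}\label{l:tree}
Let $z$ be a zero-mean Gaussian process on a set $T$, and let
$\mathcal A_0=\{T\},\mathcal A_1,\ldots$ be nested partitions, each element of
$\mathcal A_{l-1}$ splitting into at most $K_l$ elements of $\mathcal A_l$. Suppose
that $D_0\ge D_1\ge\cdots\to0$ and that $\|z_t-z_s\|_2\le D_l$ whenever $t,s$ are in
the same element of $\mathcal A_l$. Then, for any $0<m_1\le m_2\le\cdots$,
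\begin{equation}\label{tree}
\E\sup_{t\in T}z_t\le\sum_{l\ge1}
\Bigl(\frac{\ln K_l}{m_l}+\frac{m_l}4(D_{l-1}^2-D_l^2)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Assume that $T$ is finite and choose $L\ge1$ such that $D_L$ is less than all
non-zero distances. We may replace $D_L$ with $0$ and drop the later levels, as this
does not increase the right-hand side. Attach to each element of $\mathcal A_l$,
$1\le l\le L$, an independent zero-mean normal variable with variance
$(D_{l-1}^2-D_l^2)/2$, and let $U_t$ be the sum of the variables attached to the sets
containing~$t$. By Proposition~\ref{p:SF}, $\E\max z\le\E\max U$.

For $A\in\mathcal A_{l-1}$, let $W_A$ be the maximum over $t\in A$ of the part of
$U_t$ coming from the levels $l,\ldots,L$. Set
$\psi_l:=\max_A m_l^{-1}\ln\E e^{m_lW_A}$ and $\psi_{L+1}:=0$. Bound the maximum over
the parts of $A$ by a sum, and recall that $m^{-1}\ln\E e^{mW}$ is non-decreasing
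in~$m$. This shows that $\psi_l-\psi_{l+1}$ does not exceed the $l$th term
in~\eqref{tree}. It remains to note that $\E\max U\le\psi_1$.
\end{proof}

We will repeatedly use the values
\begin{equation}\label{std}
K_l=2,\qquad D_l=q2^{-lH},\qquad m_l=q^{-1}\sqrt{2N}\,2^{lH}\qquad(q>0).
\end{equation}
For these, each of the two summands in the $l$th term of~\eqref{tree} equals
$\frac12q\sqrt{2N}\,2^{-lH}H\ln2$ up to a factor $1+O(H)$. So the terms with $l>L$
add up to $(1+O(H))\,q2^{-LH}\sqrt{2N}$.

As in~\cite{BMNZ}, let $f(H):=\E\max_{0\le t\le1}B^H_t$ and
$f(H,n):=\E\max_{0\le i\le n}B^H_{i/n}$.

\begin{lemma}\label{l:fbm}
One has $f(H)=(1+o(1))\sqrt{2N}$. Further, fix $\lambda>0$ and let $n$ be the largest
power of two not exceeding $e^{\lambda N}$. Then
\[
f(H,n)\ge(1-e^{-\lambda}-o(1))\sqrt{2N},
\]
and, if $\lambda\le1/2$, also $f(H,n)\ge(1-o(1))\sqrt{\lambda N}$.
\end{lemma}

\begin{proof}
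The upper bound for $f(H)$ follows from Lemma~\ref{l:tree} with the dyadic
partitions and the values~\eqref{std}, $q=1$.

Fix $J\ge2$ and let $Q$ be the largest power of two with $Q^J\le n$. Consider the grid
points $\sum_{j=1}^Jd_jQ^{-j}$ with even digits $d_j\in\{0,2,\ldots,Q-2\}$. If two of
them first differ in the $j$th digit, then
$|t-s|^{2H}\ge Q^{-2jH}\ge e^{-2j\lambda/J}$. Take any
$\Gamma_1\ge\cdots\ge\Gamma_{J+1}=0$ with $\Gamma_j\le e^{-2j\lambda/J}$. By
Proposition~\ref{p:SF}, $f(H,n)\ge\E\max U$, where $U$ is built as in the previous
proof, with variances $(\Gamma_j-\Gamma_{j+1})/2$ at level~$j$. Choose the digits
one after another, each time taking the largest of $Q/2$ independent variables.
This gives
\[
f(H,n)\ge(1-o(1))\sum_{j=1}^J\sqrt{(\Gamma_j-\Gamma_{j+1})\lambda N/J}.
\]
For $j\le J$, take $\Gamma_j=e^{-2j\lambda/J}$ or, if $\lambda\le1/2$,
$\Gamma_j=1-j/J$. Letting $J\to\infty$, we obtain both bounds for $f(H,n)$. The first
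of them, with $\lambda$ arbitrarily large, gives the lower bound for~$f(H)$.
\end{proof}

For a probability measure $\nu$ on $[0,1]$, put $X(\nu):=\int X_t\,\nu(dt)$, and write
$X(I)$ if $\nu$ is uniform on an interval~$I$. Setting
$\mathcal E(\nu,\nu'):=\iint\|X_t-X_s\|_2^2\,\nu(dt)\nu'(ds)$, one has
\begin{equation}\label{energy}
\|X(\nu)-X(\nu')\|_2^2=\mathcal E(\nu,\nu')-\tfrac12\mathcal E(\nu,\nu)
-\tfrac12\mathcal E(\nu',\nu').
\end{equation}
Let $X\in\X(H,\kappa)$ and $R:=|I|^H$. The mean of $|t-s|^{2H}$ over $I^2$ is
$R^2/((1+H)(1+2H))\ge(1-3H)R^2$. Hence, if $\nu$ is concentrated on $I$ and
$\iint|t-s|^{2H}\nu(dt)\nu(ds)\ge(1-\theta)R^2$, then
\begin{equation}\label{centre}
\|X(\nu)-X(I)\|_2^2\le R^2\Bigl(\kappa^2-1+\frac{\theta+3H}2\Bigr).
\end{equation}
In words, when $\kappa$ is close to~$1$, all well-spread averages over an interval are
close to each other. This allows one to bound from below the gain over the average in
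exponentially many intervals at once.

\begin{lemma}\label{l:means}
Fix $\kappa\ge1$ and $u\ge0$. Divide $[0,1]$ into $Q$ equal intervals $I$, where
$H\ln Q\to u$. Then, uniformly in $X\in\X(H,\kappa)$,
\[
\E\max_IX(I)\le\E\max_{0\le t\le1}X_t
-e^{-u}\Bigl(1-\sqrt{u(\kappa^2-1)}-o(1)\Bigr)\sqrt{2N}.
\]
\end{lemma}

\begin{proof}
Fix $K\ge1$ and let $R:=Q^{-H}$. Divide each $I$ into $2K$ equal parts, let
$I^1,\ldots,I^K$ be every second one of them, and set
\[
F_I:=\frac1K\sum_{l=1}^K\sup_{t\in I^l}X_t-X(I).
\]
By Proposition~\ref{p:SF}, $\E F_I\ge(2K)^{-H}Rf(H)$. By~\eqref{centre}, $F_I$ is a
supremum of zero-mean jointly Gaussian variables with variances at most
$\sigma^2=R^2(\kappa^2-1+1/(2K)+o(1))$. So Proposition~\ref{p:conc} gives
$\E\max_I(\E F_I-F_I)\le\sigma\sqrt{2\ln Q}$. Since $X(I)\le\max_tX_t-F_I$, it
remains to use Lemma~\ref{l:fbm} and let $K\to\infty$.
\end{proof}

\section{Lower bounds for the approximation error}\label{s:lower}

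In this section we show that no process from $\X(H,\kappa)$ is well approximated on
grids below the critical size. We set $c/0:=\infty$.

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ with the following property. If $\kappa\ge1$ and
\[
0<\lambda<\max\Bigl\{\frac2{\kappa^2},\ \frac c{\kappa^2-1}\Bigr\},
\]
then there is $c'=c'(\kappa,\lambda)>0$ such that, for all small enough $H$,
\[
\Delta_n(X)\ge\frac{c'}{\sqrt H}\qquad
\mbox{for all } X\in\X(H,\kappa)\mbox{ and }n\le e^{\lambda/H}.
\]
\end{theorem}

\begin{remark}
Formula~\eqref{res2} fails for every $\kappa\in(1,2)$. Indeed, let $\lambda\ge1/2$ and
$n\le e^{\lambda N}$. Apply Lemma~\ref{l:tree} to the grid, using the dyadic partitions
and the values~\eqref{std} with $q=\kappa$ up to the level
$\lfloor(\lambda-\frac12)N/\ln2\rfloor$. At the next level, with $m_l$ still given
by~\eqref{std}, pass to singletons, of which there are at most $3e^{N/2}$ in each set.
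This gives
\[
\E\max_{0\le i\le n}X_{i/n}\le\kappa\bigl(1-\tfrac12e^{1/2-\lambda}+o(1)\bigr)\sqrt{2N}.
\]
As $\E\max_tX_t\ge f(H)$, the conclusion of the theorem holds for
$\lambda<\frac12+\ln\frac{\kappa}{2(\kappa-1)}$. The last value exceeds $2/\kappa^2$
when $1<\kappa<2$.
\end{remark}

We will need a standard pigeonhole argument, familiar e.g.\ from~\cite{Bourgain}.
In a rooted $Q$-ary tree of depth $J$, call a set of leaves {\em regular}, with
branching numbers $b_0,\ldots,b_{J-1}$, if in the subtree that it spans each vertex
of level $j$ has exactly $b_j$ children.

\begin{lemma}\label{l:reg}
Any non-empty set $T$ of leaves contains a regular subset with at least
$|T|(2\log_2Q+2)^{-J}$ elements.
\end{lemma}

\begin{proof}
Proceed from level $j=J-1$ to level $0$. Classify the remaining vertices of level $j$
by the integer part $k$ of the binary logarithm of the number of their remaining
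children. Keep the class carrying the most leaves, and leave each of its vertices
$2^k$ children. All remaining vertices of level $j+1$ carry equally many leaves, so the
step loses a factor of at most $2(\log_2Q+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
By Proposition~\ref{p:SF}, $M:=\E\max_tX_t$ lies between $f(H)$ and $\kappa f(H)$.
By Lemma~\ref{l:tree} with a single level,
$\E\max_iX_{i/n}\le\kappa\sqrt{\ln(n+1)}$. In view of Lemma~\ref{l:fbm}, this
settles the case $\lambda<2/\kappa^2$.

Let $\omega\le10^{-4}$ be a positive absolute constant, to be chosen at the end, and
let $c:=\omega^2/4$. In the remaining case $\lambda\ge2/\kappa^2$ and
$\lambda(\kappa^2-1)<c$, so that $\kappa^2<2$ and $\lambda>1$. Round $\lambda$ up to an
integer and set $K:=\lceil\lambda/\omega^2\rceil$, $\delta:=1/K$, $J:=K\lambda$. Then
\begin{equation}\label{par}
\kappa^2\le1+\delta,\qquad\delta\le\delta\lambda\le\omega^2.
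\end{equation}
Suppose that the assertion fails. Then, along a sequence $H\to0$, there are
$X\in\X(H,\kappa)$ and $n\le e^{\lambda N}$ with $\Delta_n(X)=o(\sqrt N)$. We may
assume that $X_0=0$. The numbers $\lambda,K,J$ stay fixed, and all inequalities below
are meant for small enough $H$.

We will show that, at some scale, the expected number of intervals with nearly maximal
averages must be exponentially large (Steps 1--3). We then show that this is
impossible (Steps 4 and~5).

\medskip
{\em Step 1: reduction to a regular set.}
Let $Q:=\lceil e^{\delta N}\rceil+1$ and $R_j:=Q^{-jH}$, so that $H\ln Q\to\delta$ and
$Q^{-H}\le e^{-\delta}$. The {\em cells} of level $j\le J$ are the $Q^j$ equal intervals
partitioning $[0,1]$. They form a $Q$-ary tree. Each cell of level $J$ contains at most
one grid point, so we can view grid points as leaves. Number the cells of each level
from left to right. Points in two distinct cells of level $j$ of the same parity
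satisfy $|t-s|^H\ge R_j$. Therefore, by~\eqref{centre},
\begin{equation}\label{close}
\|X(\nu)-X(I)\|_2^2\le3\delta R_j^2
\end{equation}
whenever $I$ is a cell of level $j$, and $\nu$ is concentrated on children of $I$ of one
parity and gives each of them mass at most~$\delta$.

The variables $X(I)$, for all cells $I$, and $X_t$, for all grid points $t$, are finite
in number. Write them as $X(I)=\ip g{x_I}$ and $X_t=\ip g{x_t}$, where $g$ has the
standard Gaussian distribution $\gamma$ on some $\R^d$. Put $Y(I):=(M-X(I))/\sqrt N$ and
\[
G:=\bigl\{g:\ Y(I)\ge(\sqrt2-2\omega)R_j
\mbox{ for all }j\le J\mbox{ and all cells $I$ of level }j\bigr\}.
\]
By Lemma~\ref{l:means}, \eqref{par} and Proposition~\ref{p:conc}, $\gamma(G)\to1$. By the
same proposition, with probability tending to one, all $|Y(I)|\le5$ and
$\max_iX_{i/n}\ge M-\omega R_J\sqrt N$.

Given numbers $a_0,\ldots,a_J$ and a cell $I$ of level $v$ with ancestors
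$I_0\supset\cdots\supset I_v=I$, define the closed convex set
\[
C_I:=G\cap\bigl\{g:\ |Y(I_j)-a_jR_j|\le\omega R_J,\ 0\le j\le v\bigr\}.
\]
For a grid point $t$, let $I_j(t)$ be its cell of level $j$ and let
\[
E_t:=C_{I_J(t)}\cap\{g:\ X_t\ge M-\omega R_J\sqrt N\}.
\]
Up to an error $\omega R_J$, the values of $Y$ on the cells containing the best grid point
fall into a bounded number of classes, and so do the parities of these cells. Hence one
can choose $a_0,\ldots,a_J$, and a set $T$ of grid points whose cells have one parity at
each level, so that $\sum_{t\in T}\gamma(E_t)$ is bounded away from zero. Discard the
terms that are less than half of the average, and sort the others into $O(N)$ classes
within which they differ by a factor of at most~$2$. Applying Lemma~\ref{l:reg} to the
class with the largest sum, we get a regular set $S\subset T$ such that
\begin{equation}\label{Et}
\gamma(E_t)\ge e^{-o(N)}/|S|\ge e^{-(\lambda+o(1))N},\qquad t\in S.
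\end{equation}
These sets being non-empty subsets of $G$, we have $a_j\ge\sqrt2-3\omega$ for all~$j$.

Let $S_j$ be the set of cells of level $j$ that meet $S$. Call the level $j<J$
{\em active} if the branching number $b_j$ of $S$ is at least $K$, and let
$j_1<\cdots<j_p$ be the active levels. Here $p\ge1$, for otherwise $|S|$ would be
bounded, while $\gamma(E_t)\le\P(X_t\ge\sqrt N)\le e^{-N/4}$. Set
\[
\varepsilon_k:=a_{j_k}-\sqrt2\ge-3\omega,\qquad
\alpha_k:=1-R_{j_k}/R_{j_{k-1}}\ge1-e^{-\delta}\ge\delta/2,
\]
the latter for $k\ge2$.

\medskip
{\em Step 2: an entropy inequality.} We claim that, for $1\le q\le p$ and $v=j_q$,
\begin{equation}\label{many}
\frac1N\ln\sum_{I\in S_v}\gamma(C_I)\ge\frac32-14\omega+y(q),\qquad
y(q):=\sum_{k=q+1}^p\alpha_k(\sqrt2\,\varepsilon_k-9\omega).
\end{equation}
Let $\mu_j(t)$ be the average of $x_s$ over $s\in S\cap I_j(t)$, and let $\bar g(A)$ be the
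barycentre of $\gamma$ restricted to a set $A$. By~\eqref{Et} and
Proposition~\ref{p:bar} with $C=\R^d$, $|\bar g(E_t)|^2\le3\lambda N$. For active $j$,
inequality~\eqref{close} gives $|\mu_j(t)-x_{I_j(t)}|^2\le3\delta R_j^2$. On $E_t$ one has
$X_t-X(I_j(t))\ge(a_j-2\omega)R_j\sqrt N$. Hence
\begin{equation}\label{lin}
\ip{\bar g(E_t)}{x_t-\mu_j(t)}\ge(a_j-5\omega)R_j\sqrt N,\qquad t\in S,\ j\mbox{ active}.
\end{equation}
Put $w_{q-1}:=0$, $w_k:=\sqrt{2N}/R_{j_k}$ for $k\ge q$, and
\[
h_t:=\sum_{k=q}^p(w_k-w_{k-1})(x_t-\mu_{j_k}(t)).
\]
Denote by $\E_S$ the average over $t\in S$. Under this average the $\mu_j(t)$ form a
martingale. So $h_t$ has zero mean on each cell of $S_v$, and
\[
\E_S|h_t|^2=\sum_{k=q}^p(w_k^2-w_{k-1}^2)\,\E_S|x_t-\mu_{j_k}(t)|^2
\le\frac{\kappa^2}2\sum_{k=q}^p(w_k^2-w_{k-1}^2)R_{j_k}^2.
\]
Let $\alpha'_q:=1$ and $\alpha'_k:=\alpha_k$ for $k>q$. By the last bound and~\eqref{lin},
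\begin{align}
\frac1N\E_S\Bigl(\ip{\bar g(E_t)}{h_t}-\frac{|h_t|^2}2\Bigr)
&\ge\sum_{k=q}^p\Bigl(\sqrt2\alpha'_k(a_{j_k}-5\omega)
-\kappa^2\bigl(\alpha'_k-\tfrac12(\alpha'_k)^2\bigr)\Bigr)\notag\\
&\ge\sum_{k=q}^p\Bigl(\alpha'_k+\tfrac12(\alpha'_k)^2
+\alpha'_k(\sqrt2\,\varepsilon_k-8\omega)\Bigr).\label{en1}
\end{align}
On the other hand, apply Proposition~\ref{p:bar} to $E_t\subset C_{I_v(t)}$ and $h=h_t$, and
average over $t$. The term containing $\bar g(C_{I_v(t)})$ vanishes. The cell $I_v(t)$ is
uniformly distributed on $S_v$, so by~\eqref{Et} and Jensen's inequality the left-hand
side of~\eqref{en1} is at most
\[
\frac1N\ln\sum_{I\in S_v}\gamma(C_I)+\frac1N\ln\frac{|S|}{|S_v|}+o(1).
\]
The second term here is at most $(p-q+1)\delta+o(1)$, as the levels that are not active
contribute $o(1)$. For $k>q$ we have $\delta\le\alpha_k(1+\omega)$, while the term with
$k=q$ in~\eqref{en1} is at least $\frac32-12.5\omega$. This proves~\eqref{many}.

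\medskip
{\em Step 3: the choice of the level.} Let $q$ maximize $y(q)$, and let $v:=j_q$. As
$y(q)\ge y(p)=0$,
\begin{equation}\label{many2}
\sum_{I\in S_v}\gamma(C_I)\ge e^{1.4N}.
\end{equation}
In particular $q\ge2$, because $|S_{j_1}|\le K^J$. By maximality,
\begin{equation}\label{maxim}
\sum_{k=q'+1}^q\alpha_k(\varepsilon_k+3\omega)\le10\,\omega\sum_{k=q'+1}^q\alpha_k,
\qquad1\le q'<q,
\end{equation}
and all terms on the left are non-negative. Taking $q'=q-1$, we get
\begin{equation}\label{av}
a_v\le\sqrt2+7\omega.
\end{equation}
Group the levels $0\le j<v$ into the blocks $\mathcal J_i:=\{j:\ v-iK\le j<v-(i-1)K\}$,
$1\le i\le\lambda$. Call an active level $j\in\mathcal J_i$ {\em bad} if $j=j_1$ or
$a_j>2i^3$, and {\em good} otherwise. Let $q'+1$ be the least $k\ge2$ with $j_k\ge v-iK$.
The sum of the $\alpha_k$ in~\eqref{maxim} is then at most $1+iKH\ln Q\le3i$. Each bad
level $j\ne j_1$ in $\mathcal J_i$ contributes at least $\delta i^3/4$ to the left-hand
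side, so there are at most $120\,\omega K/i^2$ such levels. Altogether, there are at most
$200\,\omega K+1$ bad levels.

\medskip
{\em Step 4: an event with many nearly maximal averages.} Let
$\mathcal P(g):=\{I\in S_v:\ g\in C_I\}$. Since $|\mathcal P(g)|\le Q^J$, it follows
from~\eqref{many2} that $|\mathcal P(g)|\ge\frac12e^{1.4N}$ with probability at least
$Q^{-J}$. For each such value of $\mathcal P(g)$, use Lemma~\ref{l:reg} to choose a regular
subset $\mathcal P'(g)$ with $|\mathcal P'(g)|\ge e^{(1.4-o(1))N}$, and choose one of its
elements. There are at most $Q^{2J}$ possibilities for this element and the branching
numbers. Hence there exist a non-random cell $I$ of level $v$, numbers
$b'_0,\ldots,b'_{v-1}$ and a Borel set $F\subset C_I$ with
\begin{equation}\label{F}
\gamma(F)\ge Q^{-3J}\ge e^{-4\lambda N}
\end{equation}
such that, for all $g\in F$, the set $\mathcal P'(g)$ contains $I$ and has branching
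numbers~$b'_j$. Note that $b'_j\le b_j$.

For $i\ge2$, let $j(i)$ be the least good level $j\in\mathcal J_i$ with $b'_j\ge K$, and let
\[
s_i:=\frac1N\sum_{j\in\mathcal J_i,\ j\ge j(i)}\ln b'_j;
\]
if there is no such level, put $s_i:=0$. In the sum
$N^{-1}\sum_{j<v}\ln b'_j\ge1.4-o(1)$, the block $\mathcal J_1$ accounts for at most
$1+o(1)$, the bad levels for at most $200\,\omega+\delta+o(1)$, and the levels with $b'_j<K$
for $o(1)$. Therefore
\begin{equation}\label{slow}
\sum_{i\ge2}s_i\ge\frac13.
\end{equation}

\medskip
{\em Step 5: adding noise.} From now on, let $g$ have the distribution
$\gamma(\,\cdot\,|F)$, let $g'$ be an independent standard Gaussian vector, and put
\[
g_\eta:=(1-\eta)g+\sqrt{\eta(1-\eta)}\,g',\qquad
\phi(\eta):=\E\dist^2(g_\eta,C_I).
\]
By Proposition~\ref{p:noise} and~\eqref{F},
\begin{equation}\label{budget}
\int_0^1\phi(\eta)\,\eta^{-2}d\eta\le8\lambda N.
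\end{equation}
We will bound $\phi$ from below, using a separate range of $\eta$ for each block.

Fix $i\ge2$ with $s_i>0$, and write $j:=j(i)$, $j':=v-(i-1)K$. In the tree spanned by
$\mathcal P'(g)$, take $K$ disjoint groups of $\lfloor b'_j/K\rfloor$ children of the
ancestor $I_j$ of $I$. For the $l$th group, form a set $W_l\subset\mathcal P'(g)$ by picking
one element inside each vertex of level $j'$ that descends from, or belongs to, this group.
Then $|W_l|\ge e^{s_iN}/(2K)$. By~\eqref{energy} and the parity condition, distinct
$I',I''\in W_l$ satisfy
\[
|x_{I'}-x_{I''}|^2\ge R_{j'}^2-\kappa^2R_v^2\ge(1-2e^{-2})R_{j'}^2\ge R_j^2/16.
\]
Let $I^l$ maximize $\ip{g'}{x_{I'}}$ over $I'\in W_l$, and set
$w:=K^{-1}\sum_{l=1}^Kx_{I^l}-x_{I_j}$. The cells $I^l$ lie in distinct children of $I_j$,
and the sets $W_l$ are independent of $g'$. So~\eqref{close} and Proposition~\ref{p:sud}
give
\begin{equation}\label{w}
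|w|\le\sqrt{3\delta}\,R_j,\qquad
\E\ip{g'}w\ge(0.1\sqrt{s_i}-o(1))R_j\sqrt N.
\end{equation}
As $g\in C_{I^l}$ for all $l$, it follows from~\eqref{av} that
\[
\ip gw\ge\bigl(a_jR_j-(\sqrt2+9\omega)R_v\bigr)\sqrt N.
\]
At the same time, every $g^*\in C_I\subset G$ satisfies
\[
\ip{g^*}w\le\bigl(a_jR_j-(\sqrt2-3\omega)R_v\bigr)\sqrt N.
\]
Consequently,
\[
|w|\dist(g_\eta,C_I)\ge\sqrt{\eta(1-\eta)}\,\ip{g'}w-(\eta a_jR_j+12\omega R_v)\sqrt N.
\]
Take expectations, use~\eqref{w}, and recall that $a_j\le2i^3$ and $R_v\le e^{1-i}R_j$. For
$\eta\le1/2$ we get
\[
\frac{\sqrt{s_i}}{15}\le\sqrt{\frac{3\delta\phi(\eta)}{\eta N}}+2i^3\sqrt\eta
+\frac{12\,\omega e^{1-i}}{\sqrt\eta}+o(1).
\]
Square this inequality and integrate it against $d\eta/\eta$ over
$[\omega e^{-i},\omega e^{1-i}]$. With an absolute constant $A$, this yields
\[
s_i\le\frac{A\delta}N\int_{\omega e^{-i}}^{\omega e^{1-i}}\phi(\eta)\,\eta^{-2}d\eta
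+A\omega\,i^6e^{-i}+o(1).
\]
The ranges of integration do not overlap. Summing over $i$ and using~\eqref{budget}
and~\eqref{par}, we find that $\sum_{i\ge2}s_i\le A'\omega+o(1)$, where $A'$ is again
absolute. For $\omega<1/(3A')$ this contradicts~\eqref{slow}, which completes the proof.
\end{proof}

\section{Examples}\label{s:ex}

Here we construct processes showing that Theorem~\ref{t:lower} cannot be improved for
$\kappa>2$, and that for the other $\kappa>1$ its range of $\lambda$ can be enlarged at most by
an absolute factor. The processes are adapted to the grid and do not have stationary
increments.

\begin{theorem}\label{t:upper}
Suppose that either

{\rm (i)} $\kappa>2$ and $\lambda>2/\kappa^2$, or

{\rm (ii)} $\kappa>1$ and $\lambda\ge900/(\kappa^2-1)$.

\noindent Then there is $c'=c'(\kappa,\lambda)>0$ such that, for all small enough $H$, one can
find $n\le e^{\lambda/H}$ and $X\in\X(H,\kappa)$ with $\Delta_n(X)\le e^{-c'/H}$.
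\end{theorem}

Theorems~\ref{t:lower} and~\ref{t:upper} imply~\eqref{res1} and~\eqref{res2}. We begin the proof
with the part common to both cases. Clearly, $\lambda$ may be decreased.

Let $B$ be the continuous zero-mean Gaussian process on $[0,1]$ with
$\E B_tB_s=\frac12(1-|t-s|^{2H})$. It exists for $H\le1/2$ by P\'olya's criterion, $B-B_0$ is an
fBm, and $\E\max_t|B_t|=O(\sqrt N)$. We will often use the subadditivity of $x\mapsto x^{2H}$.

Let $n=2^L$ be the largest power of two not exceeding $e^{\lambda N}$, and let $\rho:=n^{-H}$, so
that $e^{-\lambda}\le\rho\to e^{-\lambda}$. Denote by $\hat t$ the grid point nearest to $t$ (the
right one in case of a tie) and put $r(t):=|t-\hat t|^H$. The complement of the grid is the union of
the layers
\[
T_k:=\{t:\ 2^{-k-1}<n|t-\hat t|\le2^{-k}\},\qquad k\ge1.
\]
Each layer consists of $2n$ intervals of length $2^{-k-1}/n$, one in each dyadic interval of
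generation $L+1$, and $\hat t$ is constant on each of them. For $t\in T_k$ set
\[
r_k:=\rho2^{-kH},\qquad\xi_t:=(B_t-B_{\hat t})/r_k.
\]
Then $1-H\le r(t)/r_k\le1$ and $\|\xi_t\|_2\le1$. By subadditivity,
$\E\xi_t(B_{\hat t}-B_{\hat s})\le0$. Hence, for $p,q\ge0$ and $t,s\in T_k$,
\begin{equation}\label{pq}
\|(pB_{\hat t}+q\xi_t)-(pB_{\hat s}+q\xi_s)\|_2^2\le p^2|\hat t-\hat s|^{2H}+4q^2.
\end{equation}
If $\hat t=\hat s$, the left-hand side equals $q^2|t-s|^{2H}/r_k^2$.

The next lemma turns first-order estimates into an exponentially small error.

\begin{lemma}\label{l:dom}
Let $\theta_k\in(0,1]$ satisfy $\sum_k\theta_k=O(N)$. Given a continuous zero-mean Gaussian process
$X$, set
\[
z_t:=X_{\hat t}+(X_t-X_{\hat t})/\theta_k,\qquad t\in T_k.
\]
Suppose that there are $A,a>0$, independent of $H$ and $k$, such that
$\|X_{\hat t}\|_2,\|z_t\|_2\le A$ and
$\E\sup_{T_k}z\le\E\max_iX_{i/n}-a\sqrt N$. Then $\Delta_n(X)\le e^{-c'N}$ for some $c'>0$ and all
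small~$H$.
\end{lemma}

\begin{proof}
Let $W_k:=\sup_{T_k}z-\max_iX_{i/n}$. Since $X_t=(1-\theta_k)X_{\hat t}+\theta_kz_t$ on $T_k$, we
have $\Delta_n(X)\le\sum_k\theta_k\E W_k^+$. By Proposition~\ref{p:conc} and the Cauchy--Schwarz
inequality,
$\E W_k^+\le x^{-1}\E e^{xW_k}\le x^{-1}\exp(-ax\sqrt N+2A^2x^2)$ for $x>0$. Take
$x=a\sqrt N/(4A^2)$.
\end{proof}

In both examples the boundedness of the $L_2$-norms will be evident from the formulas for $z_t$, and
all remainder terms will be uniform in~$k$.

\medskip
\noindent{\bf 1.~Raising the process near the grid.} Here we prove the theorem in case~(i). We may
assume that $\lambda<1/\kappa$. Choose $b\in(2,\kappa)$ such that $\sigma:=b\sqrt\lambda-\sqrt2>0$, and
let
\[
X_t:=B_t+\psi(r(t))B_{\hat t},\qquad\psi(r):=(b-1-br)^+.
\]
Since $\rho\ge e^{-\lambda}>1-1/b$, for small $H$ the coefficient $\psi(r(t))$ vanishes unless
$|t-\hat t|\le1/(4n)$.

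We first verify that $X\in\X(H,\kappa)$. Write $d:=|t-s|^H$, $a:=\psi(r(t))$, $a':=\psi(r(s))$, and
assume that $a\ge a'$.

If $\hat t=\hat s$ or $a'=0$, then $X_s=B_s+a'B_{\hat t}$ and $a'=\psi(|s-\hat t|^H)$, so that
\[
\|X_t-X_s\|_2^2=d^2+(a-a')\bigl(|s-\hat t|^{2H}-|t-\hat t|^{2H}\bigr)+\tfrac12(a-a')^2.
\]
The middle term lies between $0$ and $(b-1)d^2$, and $a-a'\le bd$. So the sum lies between $d^2$ and
$(b+b^2/2)d^2\le b^2d^2$.

Otherwise $\hat t\ne\hat s$, both $t$ and $s$ are within $1/(4n)$ of the grid, and
\begin{align*}
\|X_t-X_s\|_2^2=d^2&+aa'|\hat t-\hat s|^{2H}+\tfrac12(a-a')^2\\
&+a\bigl(|s-\hat t|^{2H}-r(t)^2\bigr)+a'\bigl(|t-\hat s|^{2H}-r(s)^2\bigr).
\end{align*}
All the terms are non-negative, so the sum is at least $d^2$. The $H$th powers of
$|\hat t-\hat s|$, $|s-\hat t|$ and $|t-\hat s|$ are at most $D:=3^Hd$, so the sum is at most
$(1+a)(1+a')D^2+\frac12(a-a')^2$. Here $(1+a)(1+a')\le b^2-b(a-a')$. Moreover, since
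$D\ge\rho>1-1/b>1/2$,
\[
\tfrac12(a-a')\le\tfrac12(b-1)\le b(1-1/b)^2\le bD^2.
\]
Thus the sum is at most $b^2D^2$, which does not exceed $\kappa^2d^2$ for small~$H$.

On the grid $X=bB$, so $\E\max_iX_{i/n}\ge(b\sqrt\lambda-o(1))\sqrt N$ by Lemma~\ref{l:fbm}. Put
$q_0:=\min\{\sigma/4,1/2\}$ and $\theta_k:=\min\{1,r_k/q_0\}$. By Lemma~\ref{l:dom}, it suffices to show
that
\begin{equation}\label{goal}
\E\sup_{T_k}z\le\bigl(b\sqrt\lambda-q_0\sigma/2+o(1)\bigr)\sqrt N.
\end{equation}
If $r_k>1-1/b$, then $z_t=X_t$ differs from $B_t$ by at most $bH\max|B|$ on $T_k$. So the left-hand side
is at most $(\sqrt2+o(1))\sqrt N$, and~\eqref{goal} holds.

If $r_k\le1-1/b$, set $q:=\max\{r_k,q_0\}=r_k/\theta_k$ and $p:=b(1-q)\ge1$. On $T_k$, the process $z_t$
differs from $pB_{\hat t}+q\xi_t$ by at most $bH\max|B|$. The $L_2$-diameter of the latter process is at
most $P:=p+2q_0^2$. Indeed, for $q=q_0$ this follows from~\eqref{pq}, while for $q=r_k$ the process equals
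$B_t+(p-1)B_{\hat t}$. Apply Lemma~\ref{l:tree}, first splitting $T_k$ into its $2n$ intervals, with $D_0=P$
and $m_1=2\sqrt{\ln(2n)}/P$, and then halving these repeatedly, with the values~\eqref{std}. The $m_l$ are
non-decreasing for small $H$, as $\lambda<1/2$ and $P\ge q$. We get
\[
N^{-1/2}\,\E\sup_{T_k}z\le P\sqrt\lambda+\sqrt2\,q+o(1)
=b\sqrt\lambda-q\sigma+2q_0^2\sqrt\lambda+o(1),
\]
which implies~\eqref{goal}. This proves the theorem in case~(i).

\medskip
\noindent{\bf 2.~Pulling the process towards its local averages.} Now consider case~(ii). In view of~(i), we
may assume that $\kappa\le2$. Let
\[
J:=\lceil434/(\kappa^2-1)\rceil+1,\qquad\beta:=6/J,\qquad\Lambda:=\sum_{j=1}^Je^j.
\]
Since $2J\le900/(\kappa^2-1)$, we may take $\lambda=2J$. Then $\rho\Lambda\le2e^{-J}$ for small $H$. For
$1\le j\le J$, let $\bar B_j(t)$ be the average of $B$ over the dyadic interval of generation
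$\lceil jN/\ln2\rceil$ containing~$t$. Define
\[
Z_t:=\sum_{j=1}^Je^j\bigl(B_t-\bar B_j(t)\bigr),\qquad X_t:=B_t-\beta r(t)Z_t.
\]
The functions $\bar B_j$ jump only at grid points, where $r$ vanishes, so $X$ is continuous.

By subadditivity, $|\E(B_t-B_s)(B_u-B_{u'})|\le|t-s|^{2H}$ for any four points. With $d:=|t-s|^H$, it follows
that
\[
\|Z_t\|_2^2\le\sum_{j,l=1}^Je^{j+l-2\max\{j,l\}}\le3J,\qquad|\E(B_t-B_s)Z_u|\le\Lambda d^2.
\]
Further, $\|r(t)Z_t-r(s)Z_s\|_2\le2\sqrt{3J}\,d$. Indeed, if the closed interval between $t$ and $s$ contains a
grid point, then $r(t),r(s)\le d$. If it does not, the variable in question equals
$(r(t)-r(s))Z_t+r(s)\Lambda(B_t-B_s)$, and $|r(t)-r(s)|\le d$. Hence
\[
1-4\beta\rho\Lambda\le d^{-2}\|X_t-X_s\|_2^2\le1+4\beta\rho\Lambda+12\beta^2J.
\]
As $4\beta\rho\Lambda\le1/J$, the ratio of the two bounds is at most $(J+433)/(J-1)\le\kappa^2$. More precisely,
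$(1-1/J)^{-1/2}X\in\X(H,\kappa)$, so it remains to estimate $\Delta_n(X)$.

On the grid $X=B$, and so $\E\max_iX_{i/n}\ge(1-\rho-o(1))\sqrt{2N}$ by Lemma~\ref{l:fbm}. Take
$\theta_k:=r_k/\rho=2^{-kH}$. On $T_k$ we have $z_t=B_{\hat t}+\rho\xi_t-\beta\rho(r(t)/r_k)Z_t$, which differs by
$O(H)\max|B|$ from
\[
pB_{\hat t}+q\xi_t+\beta\rho\sum_{j=1}^Je^j\bar B_j(t),
\]
where $p:=1-\beta\rho\Lambda\in[\frac12,1]$ and $q:=\rho(1-\beta r_k\Lambda)\in[0,\rho]$.

Apply Lemma~\ref{l:tree} to $pB_{\hat t}+q\xi_t$, using the dyadic partitions up to generation $L+1$ and then halving
the intervals of $T_k$. By~\eqref{pq} and the line following it, one can take
\[
D_l^2=p^22^{-2lH}+4\min\{\rho^2,2^{-2lH}\},\qquad m_l=p^{-1}\sqrt{2N}\,2^{lH}.
\]
This gives the bound $(p+2\rho/p+o(1))\sqrt{2N}$. By Lemma~\ref{l:fbm} and Lemma~\ref{l:means} with $\kappa=1$,
$\E\max_t\bar B_j(t)\le(1-e^{-j}+o(1))\sqrt{2N}$. Adding up, we obtain
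\[
(2N)^{-1/2}\,\E\sup_{T_k}z\le p+4\rho+\beta\rho(\Lambda-J)+o(1)=1-2\rho+o(1).
\]
Since $\rho\ge e^{-2J}$, Lemma~\ref{l:dom} applies. This completes the proof of Theorem~\ref{t:upper}.\qed

\section{Appendix: Gaussian inequalities}

The first three statements below are classical. The last two are short consequences of known results, and we
include their derivations.

\begin{proposition}[Sudakov--Fernique's inequality, \cite{AT}]\label{p:SF}
If $U,V$ are zero-mean Gaussian processes on a set $T$ and $\|U_t-U_s\|_2\le\|V_t-V_s\|_2$ for all $t,s\in T$, then
$\E\sup_TU\le\E\sup_TV$.
\end{proposition}

\begin{proposition}[Sudakov's inequality, in the form given in \cite{BMNZ}]\label{p:sud}
If $(U_1,\ldots,U_m)$ is a zero-mean Gaussian vector with $\|U_i-U_j\|_2\ge a$ for all $i\ne j$, then
$\E\max_iU_i\ge a\sqrt{(\log_2m)/(2\pi)}$.
\end{proposition}

\begin{proposition}[Gaussian concentration, \cite{BLM}]\label{p:conc}
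Let $F$ be the a.s.\ finite supremum of a separable zero-mean Gaussian process with variances at most $\sigma^2$. Then
$\E e^{x(F-\E F)}\le e^{x^2\sigma^2/2}$ for all real $x$. Consequently, for any $m$ such suprema,
$\E\max_{i\le m}(\E F_i-F_i)\le\sigma\sqrt{2\ln m}$.
\end{proposition}

Below, $\gamma$ is the standard Gaussian measure on $\R^d$ and $\bar g(A):=\gamma(A)^{-1}\int_Ax\,\gamma(dx)$.

\begin{proposition}\label{p:bar}
Let $C\subset\R^d$ be closed and convex, and let $E\subset C$ be a Borel set with $\gamma(E)>0$. Then, for any
$h\in\R^d$,
\[
\ip{\bar g(E)-\bar g(C)}h-\frac{|h|^2}2\le\ln\frac{\gamma(C)}{\gamma(E)}.
\]
\end{proposition}

\begin{proof}
By Pr\'ekopa's theorem~\cite{Prekopa}, the function $h\mapsto\ln\gamma(C-h)$ is concave. Its gradient at zero is
$\bar g(C)$. Together with Jensen's inequality, this gives
\[
\gamma(E)e^{\ip{\bar g(E)}h}\le\int_Ce^{\ip xh}\gamma(dx)=e^{|h|^2/2}\gamma(C-h)
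\le\gamma(C)e^{|h|^2/2+\ip{\bar g(C)}h}.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:noise}
Let $C\subset\R^d$ be closed and convex, and let $F\subset C$ be a Borel set with $\gamma(F)>0$. If $g$ and $g'$ are
independent and have the distributions $\gamma(\,\cdot\,|F)$ and $\gamma$, then
\[
\int_0^1\E\dist^2\bigl((1-\eta)g+\sqrt{\eta(1-\eta)}\,g',\,C\bigr)\frac{d\eta}{\eta^2}\le2\ln\frac1{\gamma(F)}.
\]
\end{proposition}

\begin{proof}
For $u>0$, put $\eta:=1-e^{-2u}$ and $V_u:=e^{-u}g+\sqrt\eta\,g'$. The density of $V_u$ with respect to $\gamma$ is
\[
p_u(y)=\frac1{\gamma(F)}\int_F(2\pi\eta)^{-d/2}\exp\Bigl(-\frac{|x-e^{-u}y|^2}{2\eta}\Bigr)dx.
\]
De Bruijn's identity for the Ornstein--Uhlenbeck semigroup (see Section~5.2 in~\cite{BGL}) expresses the relative
entropy of the law of $g$ as
\[
\ln\frac1{\gamma(F)}=\int_0^\infty\E|\nabla\ln p_u(V_u)|^2du.
\]
Differentiation gives $\nabla\ln p_u(y)=e^{-u}\eta^{-1}(x_u(y)-e^{-u}y)$, where $x_u(y)$ is a weighted mean of points of
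$F$ and so belongs to $C$. Hence $|\nabla\ln p_u(V_u)|^2\ge(1-\eta)\eta^{-2}\dist^2(e^{-u}V_u,C)$. It remains to note
that $e^{-u}V_u=(1-\eta)g+\sqrt{\eta(1-\eta)}\,g'$ and $du=d\eta/(2(1-\eta))$.
\end{proof}

\end{document}
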